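# Sample Imbalance Limits Two-Sample Testing via Generative Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

English, Fukumizu and Suzuki (2026) test whether two samples share a distribution by comparing mirrored marginals of a stochastic interpolant in Jensen–Shannon divergence. For Gaussian noise and comparable sample sizes with total $N$, they prove the separation rate $N^{-s/(2s+d)}$ and leave open whether it can be improved to the minimax rate $N^{-2s/(4s+d)}$. We show that the slower rate is exact whenever the ratio of the sample sizes stays away from one. We construct a single alternative at that separation against which the permutation p-value tends to one at every bandwidth from order $N^{-1/d}$ to $1/\log N$, so fusing these bandwidths does not help. At smaller bandwidths $h\gg N^{-2/d}$, the test misses alternatives at a constant distance. For their narrow-plus-broad noise, we lower the smoothness needed for minimax optimality from $s>3d/4$ to $s\ge d/2$ and allow unequal sample sizes. With unbalanced samples and the prescribed bandwidth, the threshold $d/2$ is sharp.

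**Keywords:** two-sample testing, stochastic interpolants, permutation tests, unequal sample sizes, lower bounds

## 1 Introduction

A chemist who weighs a trace of powder first weighs an empty dish and subtracts the reading. If that dish is slightly heavier than the one holding the powder, the trace can be lost altogether. Permutation calibration makes a similar subtraction. A plug-in divergence has a large positive bias, and its permuted copies are expected to carry the same bias.

The test of English, Fukumizu and Suzuki (2026), henceforth EFS, depends on this cancellation. It runs a stochastic interpolant (Albergo et al., 2025) between samples of sizes $n_0$ and $n_1$ and compares the marginals at times $t$ and $1-t$. At noise scale $h$, the bias can be of order $1/(Nh^d)$, while minimax optimality requires detecting signals of order $1/(Nh^{d/2})$. EFS prove the cancellation for a designed noise when $n_0=n_1$ and $s>3d/4$. For Gaussian noise and $n_0\asymp n_1$, their Theorem 4.28 gives only $N^{-s/(2s+d)}$. They attribute the loss to the proof and pose the cancellation as an open problem.

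We show that it fails for unbalanced samples. An observation with label $i$ and no neighbours within the noise scale contributes about $\log 2/(2n_i)$ to the statistic, while one in a crowded region contributes much less. An alternative that gives the isolated observations preferentially to the larger sample therefore lowers the statistic, and relabelling removes this discount. There is room for about $h^{-d}$ isolated observations, so the discount can be as large as the bias itself. The difficulty is to obtain it at all bandwidths at once, since a perturbation that masks the signal at one bandwidth could be detected at another.

**Contributions:**
**(i)** We construct one alternative at distance of order $N^{-s/(2s+d)}$ that defeats all Gaussian bandwidths between order $N^{-1/d}$ and $1/\log N$ (Theorem 4.1).
**(ii)** We deduce that the Gaussian rate of EFS is exact for unbalanced samples, and that rank fusion over this range cannot improve it (Corollary 4.3).
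**(iii)** For the designed noise, we prove minimax optimality for $s\ge d/2$, with equal or unequal sizes, and show that imbalance makes this threshold sharp at the prescribed bandwidth (Theorem 4.4).

Related work is discussed in Section 5.

## 2 Preliminaries

### 2.1 The Reflected Test

We observe independent samples $X_1,\dots,X_{n_0}\sim\rho_0$ and $Y_1,\dots,Y_{n_1}\sim\rho_1$ in $\mathbb R^d$, with empirical measures $\hat\rho_0,\hat\rho_1$. Put $N=n_0+n_1$ and $w_i=n_i/N$, and fix $\varepsilon\in(0,1/4)$. We always assume $\varepsilon\le w_0\le1/2$. The samples are *unbalanced* if also $w_0\le 1/2-\varepsilon$.

Write $\nu^{[c]}$ for the image of a measure $\nu$ under $x\mapsto cx$, and fix an amplitude $\sigma>0$. As in EFS, a *channel* is a triple of interpolant coefficients $(\alpha,\beta,h)$ with
$$\alpha\ge\tfrac12,\qquad \beta>0,\qquad \alpha+\beta\le1,\qquad \sigma\beta/2\le h\le1 .$$
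A channel for a larger amplitude is also a channel for $\sigma$. For a noise density $W$, the mirrored frames are
$$\hat\rho_t=\hat\rho_0^{[\alpha]}*\hat\rho_1^{[\beta]}*W,\qquad \hat\rho_{1-t}=\hat\rho_1^{[\alpha]}*\hat\rho_0^{[\beta]}*W .$$
The statistic, which we integrate exactly, is
$$T=\mathrm{JS}(\hat\rho_t,\hat\rho_{1-t})=\int\Phi(\hat\rho_t,\hat\rho_{1-t}),\qquad \Phi(a,b)=\frac a2\log\frac{2a}{a+b}+\frac b2\log\frac{2b}{a+b}.$$

Let $B_L$ be the centred ball of radius $L$, which will contain the data. We consider two noise laws.

- *Gaussian noise* is $W=G_h$, the density of $\mathcal N(0,h^2I_d)$.
- *Designed noise* is $W=(1-\lambda)k^{[h]}+\lambda k_{\rm b}$, with $\lambda\in(0,1)$ fixed. Here $k$ and $k_{\rm b}$ are $C^1_c$ densities, $k$ is supported in $B_1$, and $k_{\rm b}$ equals a constant $c_{\rm b}>0$ on $B_{2L+1}$.

Let $T^0$ be the observed statistic, and let $T^1,\dots,T^B$ come from independent uniform relabellings that preserve the group sizes. The p-value $\hat p$ is the fraction of $b\in\{0,\dots,B\}$ with $T^b\ge T^0$. The test rejects if $\hat p\le\kappa$, where $\kappa\in(0,1)$ and $\kappa(B+1)\ge1$. Linearity of expectation and Markov's inequality give
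$$\mathbb E(1-\hat p)\le\mathbb P(T^1\le T^0),\qquad \mathbb P(\hat p>\kappa)\le\frac2\kappa\,\mathbb P(T^1\ge T^0).\tag{1}$$

With several channels $c$, let $p_{bc}$ be the fraction of rows $b'$ with $T_c^{b'}\ge T_c^b$. *Rank fusion* scores row $b$ by a weighted average of $p_{bc}^{-\tau}$ over $c$, where $\tau>0$. Its p-value $\hat p_{\rm fuse}$ is computed from these scores in the same way.

### 2.2 Smoothness Classes and Separation Rates

The class $\mathcal C_s$ consists of pairs of densities supported in $B_L$ and bounded by $M$, with $\|\rho_0-\rho_1\|_{H^s}\le R$. We assume $s>0$ and $M|B_L|>1$. A test attains the rate $r_N$ if, for every $\delta>0$, there is a $C$ such that its type II error is eventually at most $\delta$ on all pairs in $\mathcal C_s$ with $\|\rho_0-\rho_1\|_2\ge Cr_N$. The minimax rate is $N^{-2s/(4s+d)}$ (Ingster, 1993; Kim et al., 2022; EFS, Theorem 4.8).

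Write $\mathsf H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. We use three results of EFS.

- **(E1)** (Theorem 4.28.) Gaussian channels with a sufficiently large amplitude and $h\asymp N^{-1/(2s+d)}$ attain $N^{-s/(2s+d)}$.
- **(E2)** (Lemma 4.4.) There is a constant $\sigma_k$ such that, for $\sigma\ge\sigma_k$ and every pair in $\mathcal C_s$,
$$\big\|(\rho_0^{[\alpha]}*\rho_1^{[\beta]}-\rho_1^{[\alpha]}*\rho_0^{[\beta]})*k^{[h]}\big\|_2\ge c\|\rho_0-\rho_1\|_2-Ch^s .$$
- **(E3)** (Lemmas 4.9 and 4.10.) Let $V=\int\sup_{y\in B_L}W(x-y)\,dx$. The expected value of $\mathsf H^2$ between a frame and its mean is at most $CV/N$, and $\mathbb ET^1\le CV/N$.

**Notation:** Constants $c,C>0$ may depend on $d,s,L,M,R,\sigma,\varepsilon$ and the noise design. Subscripts record further dependence.

## 3 The Statistic under Imbalance

### 3.1 Notation and Elementary Facts

Put
$$f=\rho_0-\rho_1,\qquad \mu=w_0\rho_0+w_1\rho_1,\qquad v=\frac1{Nh^d},$$
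so that $\rho_0=\mu+w_1f$ and $\rho_1=\mu-w_0f$.

The function $\Phi$ is convex and homogeneous of degree one. It lies between $1/4$ and $1/2$ times $(a-b)^2/(a+b)$, so $\mathrm{JS}\le\mathsf H^2$. Define
$$\psi(a,b)=\int_0^\infty(1-e^{-ua})(1-e^{-ub})\frac{du}{u^2}\le\int_0^\infty\min(1,ua)\min(1,ub)\frac{du}{u^2}\le2\sqrt{ab}.\tag{2}$$
Frullani's formula gives $\partial_a\psi=\log\frac{a+b}a$, and hence
$$\Phi(a,b)=\frac{a+b}2\log2-\frac12\psi(a,b)=\frac14\int_0^\infty(e^{-ua}-e^{-ub})^2\frac{du}{u^2}.\tag{3}$$
In particular, $(\int\Phi)^{1/2}$ satisfies the triangle inequality (Endres and Schindelin, 2003).

Dividing space by $\alpha$ leaves $T$ unchanged and replaces $(\alpha,\beta,h)$ by $(1,\beta/\alpha,h/\alpha)$. The bandwidth grows by a factor of at most two. In this section and in all proofs, $\beta,h,v$ denote the rescaled values. Thus $|\beta y|\le\bar Lh$ on $B_L$, where $\bar L=2L/\sigma$.

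Let $K[\nu]=\nu^{[\beta]}*\varphi^{[h]}$, with $\varphi=G_1$ or $\varphi=k$ according to the noise, and put
$$S=\int\Phi\big(\zeta+\hat\rho_0*K[\hat\rho_1],\ \zeta+\hat\rho_1*K[\hat\rho_0]\big).$$
For Gaussian noise, $\zeta=0$ and $T=S$. For designed noise, $\zeta=\lambda c_{\rm b}\alpha^d/(1-\lambda)\asymp1$ with the original $\alpha$, and
$$T=(1-\lambda)S+T_{\rm out},\qquad 0\le T_{\rm out}\le C\mathsf H^2(\rho_0,\rho_1)+\mathcal E,\qquad \mathbb E|\mathcal E|\le C/N.\tag{4}$$
Here $T_{\rm out}$ is the integral outside $B_{L+1}$, where only the broad component is present. Its bound follows from (E3) with $W=k_{\rm b}$, the triangle inequality for $\mathsf H$, and data processing.

### 3.2 Permuted Rows and Fluctuations

**Lemma 3.1 (A permuted row behaves like a null sample).** *Suppose that $\chi:=w_0w_1\int f^2/\mu\le1/2$, which holds if $|f|\le\mu/2$. Then the uniformly shuffled pooled sample lies in any measurable set $E$ with probability at most $C\,\mu^{\otimes N}(E)^{1/2}$.*

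*Proof.* Let $\xi$ be a uniform arrangement of $n_0$ entries $w_1$ and $n_1$ entries $-w_0$. The likelihood ratio with respect to $\mu^{\otimes N}$ is $\mathbb E_\xi\prod_l\{1+\xi_lf(x_l)/\mu(x_l)\}$. Its second moment is
$$\mathbb E_{\xi,\xi'}\prod_l\Big(1+\frac{\chi\,\xi_l\xi_l'}{w_0w_1}\Big),$$
where $\xi'$ is an independent copy of $\xi$.

Fix $\xi$. The law of $\xi'$ is a product law with $\mathbb P(\xi'_l=w_1)=w_0$, conditioned on $n_0$ such successes. Multiplying this product law by the displayed product gives another product law, with success probabilities $w_0+w_1\chi$ and $w_0(1-\chi)$. The second moment therefore equals
$$\frac{\mathbb P\{\mathrm{Bin}(n_0,w_0+w_1\chi)+\mathrm{Bin}(n_1,w_0(1-\chi))=n_0\}}{\mathbb P\{\mathrm{Bin}(N,w_0)=n_0\}},$$
with independent binomials. The atoms of $\mathrm{Bin}(n_1,w_0(1-\chi))$ are at most $CN^{-1/2}$, and the denominator is at least $cN^{-1/2}$. Cauchy–Schwarz completes the proof. ∎

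The kernels in $S$ depend on the labels. We freeze them at deterministic laws $\nu_0,\nu_1$ on $B_L$:
$$\tilde S=\int\Phi\big(\zeta+\hat\rho_0*K[\nu_1],\ \zeta+\hat\rho_1*K[\nu_0]\big).$$

**Lemma 3.2 (Fluctuations).** *If $\mathsf H^2(K[\rho_i],K[\nu_i])=O(1/N)$ for $i=0,1$, then*
$$\mathbb E|S-\mathbb E\tilde S|\le C\sqrt{(\mathbb E\tilde S+v)/N}.$$
*If $\rho_0=\rho_1=\nu_0=\nu_1$, then $\mathbb E\tilde S\le Cv$.*

*Proof.* Let $\hat g$ be an average of $n$ i.i.d. random densities with a common envelope $F$. Then $\mathbb E\mathsf H^2(\hat g,\mathbb E\hat g)\le\int\operatorname{Var}\hat g/\mathbb E\hat g\le n^{-1}\int F$. This is $O(1/N)$ for $K[\hat\rho_i]$ and $O(v)$ for $\hat\rho_i*K[\nu]$. Since $\Phi(\zeta+a,\zeta+b)\le\Phi(a,b)$, the second claim follows.

The triangle inequality and data processing give
$$|\sqrt S-\sqrt{\tilde S}|\le\sum_i\mathsf H(K[\hat\rho_i],K[\nu_i]).$$
The right side has second moment $O(1/N)$. Hence $\mathbb E|S-\tilde S|\le C\sqrt{\mathbb E\tilde S/N}+C/N$.

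It remains to bound $\operatorname{Var}\tilde S$. Let $r_0,r_1$ be the arguments of $\Phi$ in $\tilde S$, and let $a_l=K[\nu_1](\cdot-X_l)/n_0$. The derivative $\partial_a\Phi(r_0-x,r_1)$ differs from $\frac12\log\frac{2r_0}{r_0+r_1}$ by at most $-\frac12\log(1-x/r_0)$. Also $-\int_0^a\log(1-x/r_0)\,dx\le a^2/r_0$ for $a\le r_0$. Deleting $a_l$ from $r_0$ therefore changes $\tilde S$ by an amount $\Delta_l$ with
$$|\Delta_l|\le\frac12\int a_l\Big(\Big|\log\frac{2r_0}{r_0+r_1}\Big|+\frac{a_l}{r_0}\Big).$$
Apply Cauchy–Schwarz with $\int a_l=1/n_0$, and use $\sum_la_l\le r_0$ and $x\log^2x\le(x-1)^2$. This gives
$$\sum_l\Delta_l^2\le\frac1{2n_0}\int\Big(r_0\log^2\frac{2r_0}{r_0+r_1}+\max_la_l\Big)\le\frac CN(\tilde S+v).$$
The same holds for the second sample. The Efron–Stein inequality yields $\operatorname{Var}\tilde S\le C(\mathbb E\tilde S+v)/N$. ∎

### 3.3 The Mean under Gaussian Noise

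Take Gaussian noise and freeze both kernels at $K=K[\mu]$. Write $\Theta(\rho_0,\rho_1)=\mathbb E\tilde S$, $m=\mu*K$ and $\langle z\rangle=1+|z|/h$. Fix an integer $p>s+d$.

The kernel $K$ is a mixture of Gaussians with centres in $B_{\bar Lh}$. Hence, for $1\le l\le p$,
$$e^{-(|z|/h+\bar L)^2/2}\le\frac{K(z)}{G_h(0)}\le e^{-(|z|/h-\bar L)_+^2/2},\qquad|\nabla^l\log K(z)|\le Ch^{-l}\langle z\rangle.\tag{5}$$
The derivative bound holds because $\log K(hz)$ is a quadratic plus the cumulant generating function of a bounded vector.

For $u>0$ and $i=0,1$, define
$$g_{i,u}=n_i\big(1-e^{-uK/n_i}\big),\qquad\Lambda_i=\mu*g_{i,u},$$
$$I_i(x,z)=\int_0^\infty g_{i,u}(z)\,e^{-\Lambda_i(x)}\big(1-e^{-\Lambda_{1-i}(x)}\big)\frac{du}{u^2}.$$
The *sensitivity* at a point $y$ is $\mathcal D(y)=D_*-\mathcal O(y)$, where
$$\mathcal O(y)=\frac12\int(w_1I_0-w_0I_1)(x,x-y)\,dx,\qquad D_*=\frac{\log2}2(w_1-w_0).$$
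Finally, define the quadratic form
$$\mathcal Q(f)=\sum_i\iint(g_{i,u}*f)^2\,e^{-\Lambda_i/2}\,\frac{du}{u^2}\,dx .$$

**Lemma 3.3 (Change in the mean).** *If $|f|\le\mu/2$, then*
$$\Theta(\rho_0,\rho_1)-\Theta(\mu,\mu)\le\int\mathcal Df+\mathcal Q(f)+C/N .$$

*Proof.* Put $A_i=\rho_i*g_{i,u}\le u\,\rho_i*K$. Then $\mathbb Ee^{-u\hat\rho_i*K}=(1-A_i/n_i)^{n_i}$. This differs from $e^{-A_i}$ by at most $A_i^2e^{-A_i}/n_i\le\min(1,A_i^2)/n_i$, whose integral against $u^{-2}du\,dx$ is at most $2/n_i$. By (3) and independence of the samples,
$$\Theta(\rho_0,\rho_1)=\log2-\frac12\iint(1-e^{-A_0})(1-e^{-A_1})\frac{du}{u^2}\,dx+O(1/N).$$
Differentiate the main term along $(\mu+\theta w_1f,\ \mu-\theta w_0f)$, $0\le\theta\le1$. Its derivative at zero is $-\int\mathcal Of$, which equals $\int\mathcal Df$ because $\int f=0$. On the segment, $A_i$ is affine and at least $\Lambda_i/2$. The second derivative is therefore bounded in absolute value by $\sum_i\iint\dot A_i^2e^{-A_i}u^{-2}du\,dx\le\mathcal Q(f)$. ∎

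**Lemma 3.4 (Crowded and isolated points).**

1. *We have $|\mathcal D|\le C$. If $N\mu(B(y,\varrho h))\ge a$, then $|\nabla^l\mathcal D(y)|\le Ch^{-l}a^{-3/4}e^{3\varrho^2}$ for $0\le l\le p$.*
2. *For each $\eta>0$ there is a $\varrho$ with the following properties. If $m\ge\varrho v$ on $B(y,\varrho h)$, then $|\mathcal D(y)|\le\eta$. If $m\le v/\varrho$ on $B(y,\varrho h)$, then $|\mathcal D(y)-D_*|\le\eta$.*
3. *For every $F\in L^2$, $\mathcal Q(F)\le C\|F\|_2^2/v$. For all $x$ and $z$,*
$$\int_0^\infty\Lambda_i(x)e^{-\Lambda_i(x)/2}g_{i,u}(z)\frac{du}{u^2}\le C\langle z\rangle^2K(z).$$

*Proof.* Let $U=n_0/G_h(0)\asymp1/v$. For $u\le U$, we have $um\{1-u/(2U)\}\le\Lambda_i\le um$. For $u\ge U$, we have $\Lambda_i\ge Um/2$. The chain rule and (5) give, for $0\le l\le p$,
$$\begin{aligned}|\nabla^lg_{i,u}|&\le Ch^{-l}\langle z\rangle^l\,g_{i,u},\qquad g_{i,u}\asymp\min(uK,n_i),\\|\nabla^l(g_{i,u}-uK)|&\le Ch^{-l}\langle z\rangle^l\,u^2K/U\qquad(u\le U).\end{aligned}\tag{6}$$
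Moreover,
$$\int_U^\infty\min(uK,n_i)\frac{du}{u^2}=K\Big(1+\log\frac{n_i}{UK}\Big)\le C\langle z\rangle^2K.\tag{7}$$

We claim that
$$\big|\nabla_z^l\{I_i(x,z)-K(z)\log2\}\big|\le Ch^{-l}\langle z\rangle^{l+2}K(z)\min\{1,v/m(x)\}.\tag{8}$$
To see this, write $K\log2=\int_0^\infty uKe^{-um}(1-e^{-um})u^{-2}du$ and split both integrals at $U$.

For $u\le U$, the factor $e^{-\Lambda_i}(1-e^{-\Lambda_{1-i}})$ is at most $um\,e^{-um/2}$. It differs from $e^{-um}(1-e^{-um})$ by at most $(u/U)\,um\,e^{-um/2}$. By (6), this range contributes at most $Ch^{-l}\langle z\rangle^lK$ times
$$U^{-1}\int_0^Uum\,e^{-um/2}du\le\min\{1,4/(Um)\}.$$
For $u>U$, use (6), (7) and $e^{-\Lambda_i}\le e^{-Um/2}$ in the first integral. In the second, use $\int_U^\infty e^{-um}(1-e^{-um})\,du/u\le\min\{1,1/(Um)\}$. This proves (8). Since $\int K=1$,
$$|\nabla^l\mathcal D(y)|\le Ch^{-l}\int\langle z\rangle^{l+2}K(z)\min\{1,v/m(y+z)\}\,dz.\tag{9}$$

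*Part 1.* Boundedness follows from (9). Under the mass assumption, (5) gives $m(y+z)\ge cav\,e^{-(|z|/h+\bar L+\varrho)^2/2}$. Insert this in (9), using $\min(1,x)\le x^{3/4}$ and $\frac38(x+\varrho)^2\le\frac7{16}x^2+3\varrho^2$. The resulting integral converges by (5).

*Part 2.* The crowded case follows by splitting (9) at $|z|=\varrho h$. In the isolated case, (2) gives $I_i\le2\sqrt{NKm}$, so $|z|\le\varrho h$ contributes at most $C\varrho^{-1/2}$ to $|\mathcal O(y)|$. On the complement, $I_i\le C\langle z\rangle^2K$ by (8), and its integral tends to zero as $\varrho\to\infty$.

*Part 3.* Since $K\le CG_{2h}$ and $\min(uK,n_i)\le(uK)^{1/4}n_i^{3/4}$,
$$g_{i,u}\le C\min(u,u^{1/4}U^{3/4})\,G_{4h},\qquad\int_0^\infty\min(u,u^{1/4}U^{3/4})^2\frac{du}{u^2}=3U.\tag{10}$$
Young's inequality gives the bound on $\mathcal Q$. In the last assertion, the integrand is at most $Kme^{-um/4}$ for $u\le U$, and (7) handles $u>U$. ∎

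## 4 Limits on Power

### 4.1 Gaussian Noise: The Exact Rate

**Theorem 4.1 (One alternative for all scales).** *Let the samples be unbalanced, and put $\gamma=d/(16s+8d)$. There are constants $c,C,C_0$ such that, for all large $N$, some pair in $\mathcal C_s$ satisfies*
$$\|\rho_0-\rho_1\|_2\ge cN^{-s/(2s+d)}$$
*and, for every Gaussian channel with $C_0N^{-1/d}\le h\le1/\log N$,*
$$\mathbb P(T^1\le T^0)\le Ch^{\gamma d}.$$

**Proposition 4.2 (Saturated channels).** *Let the samples be unbalanced. Consider a sequence of Gaussian channels with $Nh^d$ bounded and $N^2h^d\to\infty$. There are pairs in $\mathcal C_s$, with $\|\rho_0-\rho_1\|_2$ bounded away from zero, for which $\mathbb P(T^1\le T^0)\to0$.*

**Corollary 4.3 (Exact rate and failure of fusion).** *Let the samples be unbalanced, and let the number of permutations be arbitrary.*

1. *Every sequence of Gaussian channels with $N^{-2/d}\ll h\le1/\log N$ has power tending to zero against some pairs at distance at least $cN^{-s/(2s+d)}$. The best rate attained by such sequences is exactly $N^{-s/(2s+d)}$.*
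2. *Take any family of Gaussian channels in the range of Theorem 4.1, with boundedly many bandwidths in each dyadic interval. Against the pair of that theorem, $\min_c\hat p_c\to1$ and $\hat p_{\rm fuse}\to1$ in probability, for all weights and temperatures.*

*Proof.* For part 1, apply Theorem 4.1 when $h\ge C_0N^{-1/d}$ and Proposition 4.2 otherwise. Then use (1), and (E1) for the upper bound.

For part 2, a row that exceeds row $0$ in every channel counts towards each $\hat p_c$. Its fused score is also at least that of row $0$. Both $\mathbb E(1-\min_c\hat p_c)$ and $\mathbb E(1-\hat p_{\rm fuse})$ are therefore at most $C\sum_ch_c^{\gamma d}\le C(\log N)^{-\gamma d}$. ∎

**Proof idea for Theorem 4.1:** Each dyadic bandwidth receives its own cube, filled with just enough mass to be crowded at that bandwidth. We cut holes in the cube and favour the larger sample inside them. Gaussian tails make the passage from crowded to isolated points abrupt, so the region where the sign of $\mathcal D$ is unknown is a thin shell. At a given bandwidth, the coarser cubes carry too little perturbation to matter. The finer cubes are crowded, and their perturbations oscillate. The cubes at nearby scales therefore determine the sign of the change in the mean.

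### 4.2 The Alternative

Choose $\Upsilon\in C_c^\infty((0,1)^d)$ equal to $-x_1^p/p!$ near $[1/4,3/4]^d$, and let $\upsilon=\partial_1^p\Upsilon$. For a cube $Z$ with corner $x_Z$ and side $\ell\le1$, put $\upsilon_Z(x)=\upsilon((x-x_Z)/\ell)$. This function integrates to zero. It equals $-1$ on the *core* of $Z$, the concentric cube of half the side. Integration by parts gives, for smooth $F$,
$$\Big|\int\upsilon_ZF\Big|\le C\min\Big\{\int_Z|F|,\ \ell^p\int_Z|\nabla^pF|\Big\}.\tag{11}$$
By interpolation between $L^2$ and $H^p$, a sum of such functions over disjoint cubes of side $\ell$ and total volume $V$ has $H^s$ norm at most $C\sqrt V\ell^{-s}$.

The construction has a large parameter $\xi\ge1$ and a small parameter $\vartheta>0$. Put $A=e^{\xi^2/2}$. Until Step 5 of Section 4.3, unsubscripted constants depend on neither parameter.

**Levels.** Let $h_j=2^{-j}$ and $v_j=1/(Nh_j^d)$. Define $j_-$ and $j_*$ by
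$$2\le h_{j_-}\log N<4,\qquad1\le h_{j_*}N^{1/(2s+d)}<2,$$
and let $j_+$ be the largest $j$ with $4Av_j\le M$. For large $N$, $j_-<j_*<j_+$. For $j_-\le j\le j_+$, set
$$\ell_j=4\xi h_j,\qquad L_j=16\,\ell_{j\wedge j_*},\qquad\theta_j=\vartheta\sqrt{v_j\,v_{j\wedge j_*}}.$$

**Cubes.** Fix a cube $Q\subset B_L$ with $M|Q|\le1\le M|B_L\setminus Q|$. Choose cubes $Q_j$ whose concentric doubles $2Q_j$ are disjoint and lie in $Q$, with sides
$$a_j\asymp2^{-\gamma\min\{j,\ |j-j_*|,\ j_+-j\}}.$$
They fit because these quantities have a bounded sum. Since $h_j\ge cN^{-1/d}$,
$$a_j\ge ch_j^\gamma,\qquad h_{j\wedge j_*}\le Ch_j^{8\gamma}.\tag{12}$$
Thus $L_j/a_j\to0$ uniformly, and we may take $a_j$ to be a multiple of $L_j$.

**Holes.** Tile $Q_j$ by *cells* of side $L_j$, and each cell by *boxes* of side $4\ell_j$. From every box in the core of a cell, remove the concentric open ball of radius $\ell_j$. Let $\Gamma_j$ be what remains of $Q_j$. Then
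$$|B(y,x)\cap\Gamma_j|\ge cx^d\qquad(y\in\Gamma_j,\ 0<x\le a_j).\tag{13}$$
Indeed, for $x\le\ell_j/2$ the intersection contains a half-ball or an orthant of the ball. For larger $x$, use that at least half of every box lies in $\Gamma_j$.

**Densities.** Let $f_j=\theta_j\sum_Z\upsilon_Z$, summed over the cells of $Q_j$, and put
$$f=\sum_jf_j,\qquad\mu=2|f|+\sum_jAv_j\mathbf 1_{\Gamma_j}+c_N\mathbf 1_{B_L\setminus Q},$$
where $c_N$ normalises $\mu$. The alternative is $\rho_0=\mu+w_1f$, $\rho_1=\mu-w_0f$.

For small $\vartheta$, we have $\mu+|f|\le2Av_j\le M$ on $Q_j$. The choice of $Q$ then gives $0\le c_N\le M$. Also $|f|\le\mu/2$, so $\rho_0$ and $\rho_1$ are densities bounded by $M$. Since $v_j\le Ch_j^{2s}$ for $j\le j_*$,
$$\|f\|_{H^s}\le C\sum_j\theta_jL_j^{-s}\le C\vartheta\sum_j\sqrt{v_j}\le C\vartheta\le R.$$
The finest level supplies the separation:
$$\|f\|_2^2\ge2^{-d}\vartheta^2v_{j_+}v_{j_*}|Q_{j_+}|\ge c\,\vartheta^2A^{-1}N^{-2s/(2s+d)}.$$

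### 4.3 Proof of Theorem 4.1

Choose $C_0$, depending on $\xi$, so that $C_0N^{-1/d}\ge h_{j_+}$. For a channel in the stated range, let $q\in[j_-,j_+]$ satisfy $h_q/2<h\le h_q$. Put
$$b_j=\theta_j|Q_j|\asymp\|f_j\|_1,\qquad e_j=\min(1,L_j/h).$$
Because $\gamma\le1/8$, for $j\ge j'$ we have
$$c\,2^{3(j-j')d/8}\le b_j/b_{j'}\le C\,2^{9(j-j')d/8}.\tag{14}$$
We will choose an integer $r\ge6$, then $\eta$, then $\xi$, and finally $\vartheta$. None of them will depend on $N$ or on the channel.

*Step 1: coarser levels.* Since $\mathcal D$ is bounded, (14) gives
$$\sum_{j<q-r}\Big|\int\mathcal Df_j\Big|\le C2^{-3rd/8}b_q.$$

*Step 2: nearby levels.* Let $|j-q|\le r$, so that $v_j$ and $v$ agree up to a factor $C_r$. Take $\varrho$ from Lemma 3.4(2), put $\varrho'=\varrho+\bar L+2$, and assume $\xi>\varrho'$. For $y\in Q_j$, let $\Delta(y)$ be the distance to $\Gamma_j$.

Suppose that $\Delta(y)\le(\xi-\varrho')h$. Apply (13) with radius $h$ at the nearest point of $\Gamma_j$. By (5), throughout $B(y,\varrho h)$,
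$$m\ge cAv_je^{-(\xi-1)^2/2}\ge c\,e^\xi v_j.$$
For large $\xi$ this exceeds $\varrho v$, so $|\mathcal D(y)|\le\eta$.

Suppose instead that $\Delta(y)\ge(\xi+\varrho')h$, and let $\mathsf Z$ be standard Gaussian. Separate the contributions to $m$ from $\Gamma_j$, from $2|f_j|$, and from outside $2Q_j$. Throughout $B(y,\varrho h)$,
$$m\le Av_j\,\mathbb P(|\mathsf Z|\ge\xi+2)+C\vartheta v_j+M\,\mathbb P\Big(|\mathsf Z|\ge\frac{a_j}{2h}-\varrho'\Big).$$
The first term is at most $C\xi^de^{-2\xi}v_j$. By (12), $a_j/h\ge c_r(\log N)^{7/8}$, so the last term is $o(1/N)$. Thus $m\le v/\varrho$ for large $\xi$, small $\vartheta$ and large $N$, and $|\mathcal D(y)-D_*|\le\eta$.

These isolated points lie in holes, where $f_j=-\theta_j$. At level $q$ they include the concentric ball of half the radius in every hole, which together occupy a fixed fraction of $Q_q$.

The remaining points lie in shells of thickness at most $2\varrho'h$ inside the holes. They occupy a fraction at most $C\varrho'h/\ell_j\le C_r\varrho'/\xi$ of $Q_j$. Imbalance gives $D_*\ge\varepsilon\log2$, and therefore
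$$\sum_{|j-q|\le r}\int\mathcal Df_j\le-c_0b_q+C_r(\eta+\varrho'/\xi)\,b_q,$$
where $c_0>0$ depends only on $d$ and $\varepsilon$.

*Step 3: finer levels.* Let $j>q+r$. Every $y\in Q_j$ is within $\ell_j\le\xi h/16$ of $\Gamma_j$, and $\min(h,a_j)\ge c2^{-(j-q)/8}h$. By (13),
$$N\mu\big(B(y,(1+\xi/16)h)\big)\ge cA\,2^{7(j-q)d/8}.$$
As $e^{3(1+\xi/16)^2}\le CA^{1/4}$, Lemma 3.4(1) and (11) give
$$\Big|\int\mathcal Df_j\Big|\le CA^{-1/2}\,2^{-21(j-q)d/32}\,e_j^pb_j.$$
The definitions imply
$$\frac{b_j}{b_q}\le C2^{5(j-q)d/8}\Big(\frac{h_{q\wedge j_*}}{h_{j\wedge j_*}}\Big)^{d/2},\qquad e_j\le C\xi\,\frac{h_{j\wedge j_*}}{h_{q\wedge j_*}}.$$
Using $e_j^p\le e_j^{d/2}$ and $21/32>5/8$, we obtain
$$\sum_{j>q+r}\Big|\int\mathcal Df_j\Big|\le C\xi^{d/2}A^{-1/2}b_q.$$
Now fix $r$ large, $\eta$ small and $\xi$ large, in that order. For all sufficiently small $\vartheta$, Steps 1–3 yield
$$\int\mathcal Df\le-c_0b_q/2.\tag{15}$$

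*Step 4: the quadratic term.* Write $f'=\sum_{j\le q}f_j$ and $f''=f-f'$. For $j\le q$ we have $\theta_j\le\vartheta v$, so Lemma 3.4(3) and (14) give
$$\mathcal Q(f')\le C\sum_{j\le q}\theta_jb_j/v\le C\vartheta b_q.$$

For $j>q$ and $g=g_{i,u}$, (6) and (11) give
$$|g*f_j(x)|\le C\theta_je_j^p\int_{Q_j}\langle x-y\rangle^pg(x-y)\,dy\le C_\xi\theta_je_j^p\int_{\Gamma_j}e^{C_\xi\langle x-y\rangle}g(x-y)\,dy.$$
The second inequality holds box by box. Each box has side at most $16\xi h$, at least half of it lies in $\Gamma_j$, and $|\nabla\log g(z)|\le C\langle z\rangle/h$.

Since $\mu\ge v_j$ on $\Gamma_j$, Cauchy–Schwarz for the measure $g(x-y)\mu(y)\,dy$ gives
$$(g*f'')^2(x)\le C_\xi\Lambda_i(x)\sum_{j>q}\frac{\theta_j^2e_j^{2p}}{v_j}\int_{Q_j}e^{C_\xi\langle x-y\rangle}g(x-y)\,dy.$$
Integrate in $u$ using Lemma 3.4(3), and then in $x$ using (5):
$$\mathcal Q(f'')\le C_\xi\vartheta^2\sum_jv_{j\wedge j_*}e_j^{2p}|Q_j|\le C_\xi\vartheta\sum_{j\le j_*}e_j^{2p}b_j\le C_\xi\vartheta b_q.$$
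For the middle inequality, the levels $j\ge j_*$ share the value $e_{j_*}$ and have total volume at most $C|Q_{j_*}|$. For the last, use (14), $p>d$, and $e_j\le\min(1,C\xi2^{q-j})$ for $j\le j_*$.

Fix $\vartheta$ so small that $\mathcal Q(f)\le2\mathcal Q(f')+2\mathcal Q(f'')\le c_0b_q/4$.

*Step 5: ordering the rows.* Constants may now depend on the fixed parameters. By (12),
$$\frac{b_q}{\sqrt{v/N}}\ge c\,h_{q\wedge j_*}^{-d/2}|Q_q|\ge c\,h^{-3\gamma d}.\tag{16}$$
In particular, $1/N=o(b_q)$. Lemma 3.3, (15) and Step 4 give
$$\Theta(\rho_0,\rho_1)\le\Theta(\mu,\mu)-c_0b_q/5.$$
Both means are thus at most $Cv$.

We next check the hypothesis of Lemma 3.2 with $\nu_0=\nu_1=\mu$. Apply (11) to $y\mapsto G_h(z-\beta y)$, and use $\beta\le Ch$ and (5). Since $\theta_jL_j^p\le\theta_jL_j^{d/2}\le C\sqrt{v_j/N}$,
$$\mathsf H^2(K[\rho_i],K)\le\int\frac{K[f]^2}K\le C\Big(\sum_j\theta_jL_j^p\Big)^2\le\frac CN.$$

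Let $\bar\Theta$ be the midpoint of the two means. Lemma 3.2, Markov's inequality and (16) give $\mathbb P(T^0\ge\bar\Theta)\le Ch^{3\gamma d}$. The same bound holds for the event $T\le\bar\Theta$ under $\mu^{\otimes N}$. Lemma 3.1 then gives $\mathbb P(T^1\le\bar\Theta)\le Ch^{3\gamma d/2}$, which completes the proof. ∎

### 4.4 Proof of Proposition 4.2

Here $U\asymp Nh^d$ is bounded, and constants may depend on its bound. Take a cube $Z\subset B_L$ with a small fixed side $\ell$, and put $\theta=\ell^s$ and $f=\theta\upsilon_Z$. Let $\mu$ equal $2\theta$ on the core of $Z$ and a normalising constant $m_0$ on the rest of $B_L$. As $\ell\to0$, $m_0\to1/|B_L|<M$ and $\|f\|_{H^s}\le C\ell^{d/2}\to0$. For small $\ell$, the pair lies in $\mathcal C_s$ and $|f|\le\mu/2$.

*Step 1: the mean.* Let $\lambda_i=\|g_{i,u}\|_1$. Replacing $\Lambda_i$ by $x\lambda_i$ in the definition of $\mathcal O$ gives
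$$\bar{\mathcal O}(x)=\frac12\int_0^\infty\Big\{w_1\lambda_0e^{-x\lambda_0}(1-e^{-x\lambda_1})-w_0\lambda_1e^{-x\lambda_1}(1-e^{-x\lambda_0})\Big\}\frac{du}{u^2}.$$
The map $(a,b)\mapsto e^{-a}(1-e^{-b})$ is Lipschitz on $[0,\infty)^2$, so (10) implies
$$|\mathcal O(y)-\bar{\mathcal O}(\mu(y))|\le CU\int(G_{4h}*G_{4h})(z)\,|\mu(y+z)-\mu(y)|\,dz.$$
The integral of this bound against $|f|$ is $o(U)$, because $h\to0$.

We have $\lambda_0\le\lambda_1$, and $a\mapsto a/(e^{xa}-1)$ is decreasing. The expression in braces is therefore at least $(w_1-w_0)\lambda_0e^{-x\lambda_0}(1-e^{-x\lambda_1})$. For $u\le U$, $u/2\le\lambda_i\le u$, so $\bar{\mathcal O}(m_0)\ge cU$. By (10), $\bar{\mathcal O}(2\theta)\le C\theta U$. For small $\ell$, it follows that
$$\int\mathcal Df=-\theta(\ell/2)^d\{\bar{\mathcal O}(m_0)-\bar{\mathcal O}(2\theta)\}+o(U)\le-c\,\theta\ell^dU.$$
Also $\mathcal Q(f)\le C\theta^2\ell^dU$ and $1/N=o(U)$. Lemma 3.3 gives
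$$\Theta(\rho_0,\rho_1)\le\Theta(\mu,\mu)-c\,\ell^{s+d}U.\tag{17}$$

*Step 2: fluctuations.* The following bounds hold under both the alternative and $\mu^{\otimes N}$. By (2), $\psi$ is increasing and subadditive in each argument. Put
$$E_{ll'}=\int\sqrt{G_{2h}(x-X_l)G_{2h}(x-Y_{l'})}\,dx=e^{-|X_l-Y_{l'}|^2/(32h^2)},\qquad E=\frac1N\sum_{l,l'}E_{ll'}.$$
By (2) and (3), deleting the term of $X_l$ changes $E$ and the $\psi$-integral in $\tilde S$ by at most $CN^{-1}\sum_{l'}E_{ll'}$. This quantity has second moment at most $Ch^d/N$, and the same holds for each $Y_{l'}$. By Efron–Stein, $E$ and $\tilde S$ have variance $O(h^d)=o(U^2)$. Also $\mathbb EE\le CU$.

The functions $y\mapsto G_h(z-\beta y)/G_{2h}(z)$ have derivatives up to order $p$ bounded on $B_L$, uniformly in $z$ and $h$. Hence (11) and the uniform law of large numbers for Lipschitz functions give
$$|K[\hat\rho_i]-K|\le\{C\theta\ell^{d+p}+o_P(1)\}\,G_{2h}.$$
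Subadditivity and (2) now imply, with probability tending to one,
$$|S-\tilde S|\le C(\theta\ell^{d+p})^{1/2}E\le C\ell^{(s+d+p)/2}U.$$
Since $p>s+d$, this is less than a quarter of the gap in (17) for small $\ell$. Lemma 3.1 transfers the null bounds to the permuted row. ∎

### 4.5 The Sharp Threshold for the Designed Noise

**Theorem 4.4 (Designed noise).** *Consider a sequence of channels with designed noise, $\sigma\ge\sigma_k$ and $v=1/(Nh^d)\to0$.*

1. *Whether or not the samples are unbalanced, the test attains the rate $h^s+(Nh^{d/2})^{-1/2}+v$.*
2. *If the samples are unbalanced and $Nv^3\to\infty$, there are pairs in $\mathcal C_s$ at distance at least $cv$ for which $\hat p\to1$ in probability.*

*In particular, take the bandwidth $h\asymp N^{-2/(4s+d)}$ prescribed by EFS. The test is minimax optimal for $s\ge d/2$. For unbalanced samples and $d/4<s<d/2$, its rate is exactly $N^{-(4s-d)/(4s+d)}$, which is polynomially slower than minimax.*

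*Proof. Step 1: expansion of the mean.* Freeze the kernels at $\nu_i=\rho_i$, and write $\Xi(\rho_0,\rho_1)=\mathbb E\tilde S$. Put $\bar\rho_i=\rho_i*K[\rho_{1-i}]$. With $\Phi_{ii}$ denoting the two pure second derivatives, define
$$J=\int\Phi(\zeta+\bar\rho_0,\zeta+\bar\rho_1),\qquad\mathcal B(\rho_0,\rho_1)=\sum_i\frac1{2n_i}\int\Phi_{ii}(\zeta+\bar\rho_0,\zeta+\bar\rho_1)\;\rho_i*\big(K[\rho_{1-i}]^2\big).$$

For $1\le l\le6$, the functions $M_{i,l}=h^{d(l-1)}\rho_i*(K[\rho_{1-i}]^l)$ are bounded and supported in a fixed ball. Replacing the pair by $(\mu,\mu)$ changes each by at most $C\|f\|_1$ in $L^1$, because $K[\nu]\le Ch^{-d}$ and $\|K[f]\|_1\le\|f\|_1$. The $l$-th cumulant of $\hat\rho_i*K[\rho_{1-i}](x)$ is a polynomial in these functions with coefficients $O(v^{l-1})$.

The derivatives of $\Phi$ of orders two to six are bounded on $[\zeta,\infty)^2$. Expand the integrand of $\tilde S$ to order five about its mean arguments and take expectations.

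- The linear terms vanish.
- By independence of the samples, the quadratic terms give $\mathcal B+O(1/N)$.
- Orders three to five give $v^2$ times a uniformly bounded and Lipschitz function of the $M_{i,l}$.
- The remainder is $O(v^3)$.

Write $\Delta\mathcal B=\mathcal B(\rho_0,\rho_1)-\mathcal B(\mu,\mu)$. We obtain $|\Delta\mathcal B|\le Cv\|f\|_1$, $\Xi(\rho_0,\rho_1)\le J+Cv$, and
$$\Xi(\rho_0,\rho_1)-\Xi(\mu,\mu)=J+\Delta\mathcal B+O\big(v^2\|f\|_1+v^3+1/N\big).\tag{18}$$

*Step 2: power.* Suppose that $\omega=\|f\|_2$ is at least $C_1$ times the rate in part 1, with $C_1$ large. Then (E2) gives $J\ge c\omega^2$. Since $\|f\|_1\le C\omega$, the difference in (18) is at least $J/2$. The fluctuation bound of Lemma 3.2 is at most $C\sqrt{(J+v)/N}\le CJ/C_1$, under both the alternative and $\mu^{\otimes N}$.

If $\chi\le1/2$, then (4), Markov's inequality and Lemma 3.1 give $\mathbb P(T^1\ge T^0)\le CC_1^{-1/2}$.

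If $\chi>1/2$, then $w_0w_1|f|\le\mu$ implies $\|f\|_1>1/2$. Hence $J\ge c$, and $T^0\ge c$ with probability tending to one uniformly. Meanwhile $\mathbb ET^1\le Cv\to0$ by (E3). In both cases, (1) proves part 1.

*Step 3: the lower bound.* Here $h\to0$. Take a cube $Z\subset B_L$ with a small fixed side $\ell$, and let $f=\theta\upsilon_Z$ with $\theta=c_1v$. Put $m_1=\min(M/2,\zeta)$. Let $\mu$ equal $m_1/2$ on the core, $m_1$ on the rest of $Z$, and a normalising constant on $B_L\setminus Z$. For small $\ell$ and large $N$, the pair lies in $\mathcal C_s$ and $|f|\le\mu/2$.

Since $\int f=0$, $k\in C_c^1$ and $\beta\le Ch$, we have $\|K[f]\|_1\le C\theta\ell^{d+1}$. Replacing both kernels in $\mathcal B$ by $K=K[\mu]$ therefore costs at most $Cv\theta\ell^{d+1}$.

The densities $K$ and $K^2/\|K\|_2^2$ are supported in $B_{Ch}$. Convolution with either changes $f$ by $o(\theta)$ uniformly. Near the support of $f$, it leaves $\mu$ unchanged outside a set of volume $O(h)$. To first order, we may therefore differentiate $\|K\|_2^2/N$ times the local integrand
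$$\frac14\sum_i\frac{x_i}{w_i}\Big(\frac1{\zeta+x_i}-\frac1{2\zeta+x_0+x_1}\Big)$$
at $x_0=x_1=\mu$, in the direction $(w_1,-w_0)$. This gives
$$\Delta\mathcal B=\frac{\|K\|_2^2}N\cdot\frac{w_1-w_0}{16w_0w_1}\int\frac{2\zeta-\mu}{(\zeta+\mu)^2}\,f+O(v\theta\ell^{d+1})+o(v\theta).$$
The function $x\mapsto(2\zeta-x)/(\zeta+x)^2$ is strictly decreasing on $[0,\zeta]$. The integral is thus at most $-c\theta\ell^d$. Also $\|K\|_2^2/N\asymp v$. Fixing $\ell$ small gives $\Delta\mathcal B\le-c_2v\theta$ for large $N$, with $c_2$ independent of $c_1$.

Both $J$ and $\mathsf H^2(\rho_0,\rho_1)$ are at most $C\theta^2$. The condition $Nv^3\to\infty$ makes $1/N$ and $\sqrt{v/N}$ of order $o(v^2)$. By (4), (18) and Lemmas 3.1 and 3.2,
$$T^0-T^1\le-(1-\lambda)c_2c_1v^2+Cc_1^2v^2+o_P(v^2).$$
A small $c_1$ and (1) prove part 2.

At the prescribed bandwidth, $v\asymp N^{-(4s-d)/(4s+d)}$. This tends to zero for $s>d/4$ and is $O(N^{-2s/(4s+d)})$ exactly when $s\ge d/2$. Moreover, $Nv^3\to\infty$ exactly when $s<d/2$. ∎

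**Remark 4.5 (The noise design matters).** For $s<d/2$, part 1 with $h\asymp N^{-1/(s+d)}$ gives the rate $N^{-s/(s+d)}$. For unbalanced samples and every $s>0$, the designed noise is therefore polynomially better than every Gaussian channel covered by Corollary 4.3.

## 5 Related Work

**Tests from generative processes:** The closest work is EFS, from which we take the statistic, the channels, the designed noise and rank fusion. Their lower bound applies to all tests and has the minimax order. We know of no earlier lower bound for their Gaussian channels beyond that order. Their minimax and adaptive theorems assume $n_0=n_1$, so our examples do not contradict them.

**Minimax testing and imbalance:** Kernel U-statistics calibrated by permutation attain the minimax rate for comparable sample sizes (Kim et al., 2022; Schrab et al., 2023). The loss in Theorem 4.1 is therefore caused by the statistic. Chen et al. (2018) showed that edge-count tests lose power under imbalance, traced this to inflated variance, and proposed a reweighting. The saturated statistic of Section 4.4 resembles an edge count. Bhattacharya (2020) found direction-dependent detection thresholds for nearest-neighbour tests, and Haberman (1988) showed that small expected counts can bias Pearson's test. Our construction uses a bias of this general kind to match a nonparametric upper bound at many bandwidths simultaneously.

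**Tools:** Comparing a permuted sample with an i.i.d. sample from the pooled law is standard (Chung and Romano, 2013). Lemma 3.1 is an elementary two-component version of the bounds of Han and Niles-Weed (2024). Laplace representations of expected logarithms are also well known (Merhav and Sason, 2020). The term $\mathcal B$ is a kernel analogue of the classical Miller–Madow bias.

## 6 Discussion

With unbalanced samples, the bias of the reflected divergence responds to first order to the local proportions of the labels, and permutation does not reproduce that response. Under Gaussian noise, isolated observations make it as large as the bias itself, which forces the rate $N^{-s/(2s+d)}$. The floor supplied by the designed noise limits the response to order $\|f\|_2/(Nh^d)$. Comparing this with the signal $\|f\|_2^2$ gives the threshold $s=d/2$.

**Limitations and open questions:** Our results are asymptotic, assume exact integration, and have constants that we have not optimised. The lower bounds require the ratio of the sample sizes to stay away from one. They do not cover Gaussian bandwidths above $1/\log N$ or of order at most $N^{-2/d}$. The fusion result concerns only Gaussian channels in the range of Theorem 4.1, whereas the grid of EFS also contains coarser and designed channels. For the designed noise with $s<d/2$, we have not shown that $N^{-s/(s+d)}$ is the best rate over all bandwidths.
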